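# Necessary and sufficient conditions for the asymptotic representation of a kernel density estimator based on ranks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ćwik and Mielniczuk approximated the kernel estimator built from pooled two-sample ranks by a sum of independent variables. They assumed a Lipschitz density, a twice differentiable kernel and $mb^3\to\infty$, where $m$ is the sample size and $b$ the bandwidth. We determine when such an approximation exists. We consider an interior continuity point with positive asymptotic variance, a compactly supported kernel of bounded variation, $b\to0$, $mb\to\infty$, and sample proportions converging at rate $m^{-1/2}$. Their representation then holds if and only if $mb^2\to\infty$ and an explicit rescaling of the smoothed density tends to zero in measure. Some additive representation exists if and only if $mb^2\to\infty$ and this rescaling is asymptotically affine. Sharp bandwidth thresholds for Hölder classes follow. Under further conditions, including differentiability of the density at the point, we also find the limit law of the remainder.

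**Keywords:** Two-sample ranks; Kernel density estimator; Relative density; Asymptotic linearity; Bandwidth; Rank discrimination

## 1. Introduction

We study the kernel density estimator computed from the ranks of one sample in the union of two samples. It is due to Behnen et al. (1983), and Ćwik and Mielniczuk (1995), cited below as CM, based a discriminant rule on it. Since ranks are dependent, the estimator is analysed by approximating it by a sum of independent variables. Theorem 3.1 of CM does so with error $o_p((mb)^{-1/2})$. It requires a locally Lipschitz density, a compactly supported kernel with bounded second derivative, and $mb^3\to\infty$. As CM point out, the uniform kernel is excluded.

The same bandwidth condition appears in Stute's (1984) theorem on regression smoothing of ranks. For the closely related relative density estimator, representations, limit laws and error expansions were given by Ćwik and Mielniczuk (1993), Cao et al. (2000), Handcock and Janssen (2002) and Molanes-López and Cao (2008). Linearization of rank statistics with a fixed score function goes back to Hájek (1968) and Pyke and Shorack (1968); see Aly et al. (1987) for strong approximations. These works give sufficient conditions. Beare and Kaji (2026) give a necessary and sufficient condition for convergence of the unsmoothed P–P process in $L^1$. We know of no such result for the kernel estimator.

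In Section 3 we characterize both the validity of the CM representation and the existence of any additive representation. The uniform kernel is covered. For absolutely continuous kernels the results apply to every pair of continuous distributions at almost every point, the necessity parts requiring a positive asymptotic variance. The CM representation turns out to hold on a whole Hölder class exactly when the exponent exceeds $1/2$ and $mb^2\to\infty$. The classical exponent 3 also has an exact meaning: for smooth kernels, it marks the threshold for linearization when the density is only continuous. Section 4 treats data-dependent bandwidths, and Section 5 gives the examples showing sharpness.

All results concern convergence in probability or in law at a fixed interior point. We do not treat boundary points or kernels with unbounded support.

## 2. Definitions

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$, $n=n(m)$, be independent samples from continuous distribution functions $F_1$ and $F_2$. Put $N=m+n$, $\pi_m=m/N$, fix $0<\pi<1$, and let $H=\pi F_1+(1-\pi)F_2$. The pooled empirical distribution function is $H_N$.

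Write $W_1,\dots,W_N$ for $H(X_1),\dots,H(X_m),H(Y_1),\dots,H(Y_n)$. Let $G,\tilde G$ be the distribution functions of $H(X_1),H(Y_1)$, and $g,\tilde g$ their densities ($\bar f_1,\bar f_2$ in CM). We take versions with $\pi g+(1-\pi)\tilde g=1$ on $[0,1]$, so both are bounded. The estimator of $g$ is

$$\hat g(y)=\frac1{mb}\sum_{i=1}^mK\Big(\frac{y-H_N(X_i)}b\Big).$$

CM add two reflection terms, which vanish for $b<y<1-b$. Fix $0<x<1$. The following conditions are assumed throughout.

**(C1)** $b=b_m\to0$, $mb\to\infty$ and $\pi_m-\pi=O(m^{-1/2})$.

**(C2)** $K$ is right-continuous, has bounded variation, vanishes outside $[-1,1]$, and $\int K=1$.

**(C3)** Either $g$ is continuous at $x$, or $x$ is a Lebesgue point of $g$ and $K$ is absolutely continuous.

Put $r_m=(mb)^{-1/2}$, $K_i(t)=K((t-W_i)/b)$ and

$$L(t)=\frac1{mb}\sum_{i\le m}K_i(t)-\pi g(x)\Big\{\frac1{mb}\sum_{i\le m}K_i(t)-1\Big\}-(1-\pi)g(x)\Big\{\frac1{nb}\sum_{i>m}K_i(t)-1\Big\}.$$

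For $b<t<1-b$ its expectation is $g_b(t)=\int K(s)g(t-bs)\,ds$. The representation of CM reads

$$\hat g(x)=L(x)+o_p(r_m).\tag{2.1}$$

More generally, we call $\hat g(x)$ *linearizable* if, for some Borel functions $f_{m,i}$,

$$\hat g(x)=\sum_{i=1}^mf_{m,i}(X_i)+\sum_{j=1}^nf_{m,m+j}(Y_j)+o_p(r_m).$$

No moment conditions are imposed on the $f_{m,i}$. Our criteria involve the deterministic function

$$\psi_m(v)=(mb)^{1/2}\{g_b(x+vN^{-1/2})-g_b(x)\}.$$

Convergence *in measure* means convergence in Lebesgue measure on every bounded set. Finally, $R(f)=\int f^2$,

$$\sigma^2=g(x)\{1-\pi g(x)\},\qquad \tau^2=\pi G(x)\{1-G(x)\}+(1-\pi)\tilde G(x)\{1-\tilde G(x)\}.$$

We write $\mathcal W$ for the $\sigma$-field generated by the order statistics $W_{(1)}<\dots<W_{(N)}$, and put

$$T=W_{(\lfloor Nx\rfloor)},\qquad D=T-x,\qquad \Lambda=N^{-1/2}\sum_{i=1}^N(x-1\{W_i\le x\}).$$

## 3. Asymptotic representations

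Our main result is the following.

**Theorem 3.1** *Assume* (C1)–(C3) *and $\sigma>0$.*

*(i) Representation* (2.1) *holds if and only if $mb^2\to\infty$ and $\psi_m\to0$ in measure.*

*(ii) $\hat g(x)$ is linearizable if and only if $mb^2\to\infty$ and there are constants $A_m,B_m$ such that $\psi_m(v)-A_m-B_mv\to0$ in measure. In that case*

$$\hat g(x)=L(x)+r_m(A_m+B_m\Lambda)+o_p(r_m).\tag{3.1}$$

*The sufficiency statements remain true when $\sigma=0$.*

The proof rests on a representation with a random centre, which needs no further condition on the bandwidth.

**Theorem 3.2** *Assume* (C1)–(C3)*, and let $H(z)=x$. Then*

$$\hat g(x)=L(T)+o_p(r_m),\qquad \hat g(H_N(z))=L(x)+o_p(r_m).\tag{3.2}$$

*Given $\mathcal W$, the conditional laws of $(mb)^{1/2}\{\hat g(x)-g_b(T)\}$ and $(mb)^{1/2}\{\hat g(H_N(z))-g_b(x)\}$ converge weakly, in probability, to $N(0,\sigma^2R(K))$.*

The next theorem identifies the remainder in (2.1).

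**Theorem 3.3** *Assume* (C1)*,* (C2)*, $\sigma>0$, $mb^2\to\infty$ and $\pi_m-\pi=o(m^{-1/2})$. Let $g$ be differentiable at $x$, and let $K$ be either Lipschitz or discontinuous. Then*

$$\hat g(x)-L(x)=g'(x)D+\sigma v_m\Xi_m+o_p(m^{-1/2}),$$

*where $(N^{1/2}D/\tau,\Xi_m)$ converges in law to a pair of independent standard normal variables, and*

$$v_m^2=\begin{cases}R(K')D^2/(mb^3),&K\text{ Lipschitz},\\ \kappa|D|/(mb^2),&K\text{ discontinuous}.\end{cases}$$

*Here $\kappa$ is the sum of the squared jumps of $K$.*

The three theorems are proved in the Appendix.

**Remark 1** In Theorem 3.3 with $g'(x)\ne0$, the remainder has exact order $m^{-1/2}+m^{-1}b^{-3/2}$ for Lipschitz kernels and $m^{-1/2}+m^{-3/4}b^{-1}$ for discontinuous ones. In the second case the term $v_m\Xi_m$ has a limit law of the type found by Kiefer (1967) for sample quantiles.

**Corollary 1** *Under* (C1)–(C3)*,*

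$$(mb)^{1/2}\{\hat g(x)-g_b(x)\}\xrightarrow{\mathcal L}N(0,\sigma^2R(K))$$

*if and only if $\psi_m\to0$ in measure. The latter holds whenever $g(u)-g(x)=o(|u-x|^{1/2})$ as $u\to x$.*

**Proof** The variable in question is $\psi_m(N^{1/2}D)+(mb)^{1/2}\{\hat g(x)-g_b(T)\}$, and its first term is $\mathcal W$-measurable. By Theorem 3.2 its characteristic function is

$$e^{-t^2\sigma^2R(K)/2}\,Ee^{it\psi_m(N^{1/2}D)}+o(1).$$

The first claim now follows from Lemma 1(a) of the Appendix. Next, with $u=v/(bN^{1/2})$,

$$\psi_m(v)=(mb)^{1/2}\int\{K(s+u)-K(s)\}\{g(x-bs)-g(x)\}\,ds.\tag{3.3}$$

Since $\|K(\cdot+u)-K\|_1\le C\min(1,|u|)$, for bounded $v$ this is

$$(mb)^{1/2}\min\{1,(mb^2)^{-1/2}\}\,o\big((b+m^{-1/2})^{1/2}\big)=o(1).\qquad\square$$

**Remark 2** Let $g$ be Lipschitz, $\sigma>0$ and $b=O(m^{-1/2})$. Then $\hat g(x)$ is asymptotically normal, although it is not linearizable.

**Remark 3** Corollary 1 of CM has $\sigma^2\{1+(1-2\pi)g(x)\}$ in place of $\sigma^2$. The two agree for $\pi=1/2$. The difference arises because the variance of the $Y$-sum is divided there by $mb$ rather than $nb$.

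For $0<\alpha\le1$, let $\mathcal H_\alpha$ be the set of pairs $(F_1,F_2)$ for which $g$ is Hölder continuous of order $\alpha$ on $[0,1]$. Let $\mathcal H_0$ be the set for which $g$ is continuous on $[0,1]$.

**Corollary 2** *Assume* (C1) *and* (C2)*. Each entry of the table is necessary and sufficient for the property heading its column to hold for every pair in $\mathcal H_\alpha$. "Smooth" means that $K$ is absolutely continuous and $K'$ has bounded variation.*

| | (2.1) holds | linearizable, $K$ smooth | linearizable, $K$ discontinuous |
|---|---|---|---|
| $1/2<\alpha\le1$ | $mb^2\to\infty$ | $mb^2\to\infty$ | $mb^2\to\infty$ |
| $0<\alpha\le1/2$ | never | $mb^{3-2\alpha}\to\infty$ | $m^\alpha b\to\infty$ |
| $\alpha=0$ | never | $\liminf mb^3>0$ | never |

**Proof** Every listed condition implies $mb^2\to\infty$, which is necessary by Theorem 3.1 applied with $F_1=F_2$. The first row follows from Theorem 3.1 and Corollary 1.

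For smooth $K$ we have $\|K(\cdot+u)-K-uK'\|_1\le Cu^2$. Hence (3.3) gives, for bounded $v$,

$$|\psi_m(v)-\psi_m'(0)v|\le C(mb^3)^{-1/2}\sup_{|t-x|\le2b}|g(t)-g(x)|.$$

For any $K$ and $\alpha>0$, the formula $g_b'(t)=b^{-1}\int g(t-bs)\,dK(s)$ bounds the same difference by $C(m^\alpha b)^{-1/2}$. Theorem 3.1(ii) gives sufficiency. The remaining necessity statements are proved in Section 5. $\square$

## 4. Choice of the smoothing parameter

The theorem of CM concerns deterministic bandwidths, while those used in practice depend on the data.

**Corollary 3** *Assume* (C1)–(C3)*, and let $\hat b$ be random with $\hat b/b\to1$ in probability. Replacing $b$ by $\hat b$ in both terms of $\hat g(x)-g_b(T)$ changes this difference by $o_p(r_m)$.*

*In particular, suppose that $\int sK(s)\,ds=0$, that $g$ is twice differentiable at $x$, and that $m^{1/5}\hat b\to\beta>0$ in probability. Then the estimator with bandwidth $\hat b$ satisfies*

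$$m^{2/5}\{\hat g(x)-g(x)\}\xrightarrow{\mathcal L}N\big(\tfrac12\beta^2\mu_2g''(x),\ \sigma^2R(K)/\beta\big),\qquad\mu_2=\int s^2K(s)\,ds.$$

The proof is in the Appendix. Suppose that $\mu_2\neq0$, that $g$ is twice differentiable and that $0<R(g'')<\infty$. The second moment of this limit law, integrated over $x$, is then smallest for

$$\beta^5=\frac{\{1-\pi R(g)\}R(K)}{\mu_2^2R(g'')}.$$

For $\pi=1/2$ this gives the bandwidth (4.2) of CM. For other $\pi$, the factor $1-\pi R(g)$ should replace the variance factor in their (4.1).

## 5. Examples

We complete the proof of Corollary 2, and may assume $mb^2\to\infty$. Take a subsequence $m_j$, with corresponding values $b_j,N_j$, and put

$$g=1+\gamma\sum_ja_j\phi_j\quad\text{on }[0,1],\qquad a_j\to0.$$

The $\phi_j$ will be smooth and uniformly bounded, with integral zero. Their supports will be compact, avoid $x$, and lie within $O(b_j)$ of $x$. By thinning the subsequence we can arrange that:

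- the supports are disjoint subsets of $(0,1)$;
- $\phi_i$ vanishes on $[x-2b_j,x+2b_j]$ for $i<j$;
- $\sum_{i>j}b_i=o((b_j/m_j)^{1/2})$.

Then, for $m=m_j$ and bounded $v$, the terms with $i\ne j$ contribute $o(1)$ to $\psi_m(v)$.

For small $\gamma>0$, both $g$ and $(1-\pi g)/(1-\pi)$ are densities on $[0,1]$. Taking them as the densities of $F_1$ and $F_2$ gives $H(u)=u$ and $\sigma^2=1-\pi>0$. The function $g$ is continuous. It is Hölder of order $\alpha$ if the $a_j\phi_j$ are so uniformly in $j$, because their supports are disjoint.

**(I)** Choose $\phi\in C_c^\infty(\mathbb R\setminus\{0\})$ such that $\Theta=K*\phi$ satisfies $\Theta'(0)\Theta''(0)\ne0$. This is possible: if either linear functional $\phi\mapsto\Theta'(0)$ or $\phi\mapsto\Theta''(0)$ vanished identically, $K$ would be affine on both half-lines, hence zero. Adding a function supported in $(2,3)$, we also obtain $\int\phi=0$.

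Let $\phi_j(u)=\phi((u-x)/b_j)$. Along $m_j$, uniformly for bounded $v$,

$$\psi_m(v)=\gamma a_j\Big\{(\pi_m/b)^{1/2}\Theta'(0)v+\tfrac12\pi_m(mb^3)^{-1/2}(\Theta''(0)+o(1))v^2\Big\}+o(1).$$

With $a_j=b_j^{1/2}$ the pair lies in $\mathcal H_{1/2}$, and $\psi_m$ has a nonzero limit. So (2.1) fails, which settles the first column.

Now suppose that along a subsequence $mb^{3-2\alpha}$ is bounded (for $\alpha>0$), or $mb^3\to0$ (for $\alpha=0$). Take $a_j=(m_jb_j^3)^{1/2}$. The pair lies in $\mathcal H_\alpha$, and the coefficient of $v^2$ has a nonzero limit. So $\hat g(x)$ is not linearizable, which settles the second column.

**(II)** Let $K$ have a jump $k_0\ne0$ at $s_0$. With the same $\phi$, put $\phi_j(u)=\phi(N_j^{1/2}(u-x+b_js_0))$ and $a_j=b_j^{1/2}$. The pair lies in $\mathcal H_0$. It lies in $\mathcal H_\alpha$ if $m_j^\alpha b_j$ is bounded. The $j$th term contributes to $(mb)^{1/2}g_b(x+vN^{-1/2})$ the amount

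$$\gamma\pi_m^{1/2}\int K\Big(s_0+\frac{v-w}{bN^{1/2}}\Big)\phi(w)\,dw\longrightarrow\gamma\pi^{1/2}k_0\int_{-\infty}^v\phi.$$

The limit is not affine in $v$, which settles the third column.

## Appendix

Throughout, $m$ is large and $C$ denotes constants independent of $m$. Put

$$p=\pi g,\quad c=p(x),\quad\delta=\pi_m-\pi,\quad\xi_i=1\{i\le m\},\quad\varepsilon_i=\xi_i-p(W_i),$$

$$\Gamma(t)=N^{-1}\#\{i:W_i\le t\},\qquad Q(y)=W_{(\lfloor Ny\rfloor)},$$

$$J_t=[t-2b,t+2b],\qquad\omega(t)=b^{-1}\int_{J_t}|g(u)-g(x)|\,du.$$

Almost surely $H_N(X_i)=\Gamma(W_i)$ and $H_N(z)=\Gamma(x)$. The average of the densities of the $W_i$ is $1+O(\delta)$, uniformly on $[0,1]$.

We use the local limit theorem of Platonov, as given in Pitman (1997). If $S$ is a sum of independent Bernoulli variables with mean $\mu$ and variance $s^2>0$, and $\varphi$ is the standard normal density, then

$$\sup_k|sP(S=k)-\varphi((k-\mu)/s)|\le C/s\tag{A.1}$$

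with an absolute constant $C$.

For bounded functions $q_i$, let $Z(t)=\sum_iq_i(W_i)1\{W_i\le t\}$ and $\tilde Z=Z-EZ$. For an interval $I$, let $\Omega(I,\ell)$ be the supremum of $|\tilde Z(u)-\tilde Z(u')|$ over $u,u'\in I$ with $|u-u'|\le\ell$. If $|q_i|\le1$ on $I$ and $\ell\le|I|$, then

$$E\,\Omega(I,\ell)^4\le C|I|(N^2\ell+N).\tag{A.2}$$

Indeed, for $\ell=|I|$, symmetrization and the inequalities of Lévy and Khintchine give the bound $CE(\#\{i:W_i\in I\})^2$. For smaller $\ell$, cover $I$ by $O(|I|/\ell)$ overlapping intervals of length $2\ell$.

Take $q_i=1$ in (A.2). The choice $I=[0,1]$ gives $\sup_t|\Gamma(t)-t|=O_p(m^{-1/2})$, so $D=O_p(m^{-1/2})$. An interval about $x$ of length $O(m^{-1/2})$ then gives Bahadur's (1966) relation

$$N^{1/2}D=\Lambda+O_p(m^{-1/4}).\tag{A.3}$$

Since $K(v)=\int1\{s\le v\}\,dK(s)$, we have

$$\sum_iq_i(W_i)K_i(t)=\int Z(t-bs)\,dK(s),\qquad\sum_iq_i(W_i)K\Big(\frac{y-\Gamma(W_i)}b\Big)=\int Z(Q(y-bs))\,dK(s).\tag{A.4}$$

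This is the device of Pyke and Shorack (1968). With $q_i$ equal to $mb$ times the coefficient of $K_i(t)$ in $L(t)$, it gives

$$mb\{L(t)-g_b(t)\}=\int\tilde Z(t-bs)\,dK(s).\tag{A.5}$$

The first lemma transfers estimates from fixed points to $T$, even when $|D|$ is much larger than $b$.

**Lemma 1** *Fix $M>0$, and let $I_M=[x-MN^{-1/2},x+MN^{-1/2}]$.*

*(a) We have $\tau>0$, and on $[-M,M]$ the density of $N^{1/2}D$ is bounded above and away from zero, uniformly in large $m$. Hence, for Borel functions $\chi_m$, $\chi_m(N^{1/2}D)\to0$ in probability if and only if $\chi_m\to0$ in measure.*

*(b) Let $0\le\Upsilon(t)\le CN$ be a measurable function of $t$ and $\{(i,W_i):W_i\in J_t\}$, which changes by at most $C$ when one observation is changed. Then*

$$E\,\Upsilon(T)1\{T\in I_M\}\le C_M\Big(1+N^{1/2}\int_{I_M}E\Upsilon(t)\,dt\Big).$$

*(c) $\omega(x)\to0$, $N^{1/2}\int_{I_M}\omega\to0$, and $\omega(T)\to0$ in probability.*

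**Proof** At the Lebesgue point $x$, one of $G,\tilde G$ has a positive derivative, so its value there lies in $(0,1)$. Thus $\tau>0$.

Let $k=\lfloor Nx\rfloor$ and $S_i(t)=\#\{j\ne i:W_j<t\}$, and let $g_{(i)}$ be the density of $W_i$. The density of $T$ is $\sum_ig_{(i)}(t)P(S_i(t)=k-1)$. Uniformly on $I_M$, $S_i(t)$ has mean $k+O(N^{1/2})$ and variance $N(\tau^2+o(1))$. So (A.1) gives (a).

The expectation in (b) equals

$$\sum_i\int_{I_M}g_{(i)}(t)\,E\big[\Upsilon^i(t)1\{S_i(t)=k-1\}\big]\,dt,$$

where $\Upsilon^i(t)\le\Upsilon(t)+C$ is computed with $W_i$ replaced by $t$. Condition on $\{(j,W_j):j\ne i,\ W_j\in J_t\}$, which fixes $\Upsilon^i(t)$. Outside an event of probability $O(e^{-N/C})$, fewer than half of each sample lies in $J_t$. Then $S_i(t)$ is conditionally a constant plus a sum of independent Bernoulli variables with variance at least $N/C$. By (A.1), $S_i(t)=k-1$ has conditional probability at most $CN^{-1/2}$. This proves (b).

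For (c), $\omega(x)\to0$ by (C3). Put $a=MN^{-1/2}$. By Fubini's theorem,

$$\frac1a\int_{I_M}\omega\le\frac{C\min(a,b)}{ab}\int_{|u-x|\le a+2b}|g(u)-g(x)|\,du=o(1).$$

Part (a) gives the statement for $T$. $\square$

Let $t^*$ denote either $x$ or $T$. From (A.2) and Lemma 1(b), for uniformly bounded $q_i$,

$$\Omega(J_{t^*},4b)=O_p((mb)^{1/2}),\qquad\Omega(J_{t^*},\ell)=o_p((mb)^{1/2})\quad\text{if }\ell=o_p(b).\tag{A.6}$$

In particular, $J_{t^*}$ contains $O_p(mb)$ observations. Since $(1-\pi)g(x)m/n=c+O(\delta)$,

$$mbL(t^*)=mb\,g(x)+\sum_i(\xi_i-c)K_i(t^*)+O_p(mb|\delta|).\tag{A.7}$$

We also have

$$\sum_i\{p(W_i)-c\}K_i(t^*)=mb\{g_b(t^*)-g(x)\}+o_p((mb)^{1/2}),\tag{A.8}$$

$$\sum_ip(W_i)\{1-p(W_i)\}K_i(t^*)^2=Nb\{c(1-c)R(K)+o_p(1)\}.\tag{A.9}$$

To see this, fix $t$. The first sum has mean $mb\{g_b(t)-g(x)\}+O(bm^{1/2})$ and variance $O(mb\,\omega(t))$. The second has mean $Nb\{c(1-c)R(K)+O(\omega(t))+o(1)\}$ and variance $O(mb)$. Apply Lemma 1(b) to the absolute values of the centred sums, and use Lemma 1(c) with the Cauchy–Schwarz inequality. The same argument gives (A.9) for a sum over a fixed half of each sample, with $N/2$ in place of $N$.

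For i.i.d. pairs, concomitants are conditionally independent given the order statistics (Bhattacharya, 1974). With fixed sample sizes this fails, but it remains approximately true for small sets of indices. The argument is of the kind used by Diaconis and Freedman (1988).

**Lemma 2** *Let $0<c<1$. Attach $\mathcal W$-measurable weights to the order statistics, with $o_p(N)$ of them nonzero, and let $w_i$ be the weight of $W_i$. Put $V^2=\sum w_i^2p(W_i)\{1-p(W_i)\}$, and let $\Phi$ be the standard normal distribution function. On $\{V>0\}$,*

$$\sup_y\Big|P\Big(\sum w_i\varepsilon_i\le yV\,\Big|\,\mathcal W\Big)-\Phi(y)\Big|\le C\max_i|w_i|/V+o_p(1).$$

*This remains true if $\mathcal W$ is enlarged by variables independent of the sample.*

**Proof** Let $p_k=p(W_{(k)})$. Given $\mathcal W$, a sequence of sample labels $(e_k)\in\{0,1\}^N$ with $\sum e_k=m$ has probability proportional to $\prod p_k^{e_k}(1-p_k)^{1-e_k}$. The labels are therefore independent Bernoulli$(p_k)$ variables conditioned on their sum $S$ being $m$.

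We have $\sum p_k=m+O_p(N^{1/2})$. Also $N^{-1}\sum p_k(1-p_k)\to\int_0^1p(1-p)$ in probability, and the limit is positive by (C3). So it suffices to consider deterministic arrays with $\sum p_k=m+O(N^{1/2})$ and $\sum p_k(1-p_k)\ge N/C$, together with an index set $I$ of size $o(N)$.

Write $S=S_I+S_{I^c}$. The density of the conditioned labels in $I$ with respect to their product law is $P(S_{I^c}=m-j)/P(S=m)$, evaluated at $j=S_I$. Under the product law, $S_I-ES_I=o_p(N^{1/2})$ and $\operatorname{Var}S_{I^c}/\operatorname{Var}S\to1$. By (A.1) the density tends to 1 in probability. It has mean 1, so it tends to 1 in $L^1$. The Berry–Esseen inequality under the product law completes the proof. $\square$

**Proof of Theorem 3.2.** Let $(y^*,t^*)$ be $(x,T)$ or $(\Gamma(x),x)$. In both cases $|y^*-\Gamma(t^*)|\le1/N$. Bounded variation gives $\sum_{k=1}^NK((y-k/N)/b)=Nb+O(1)$ for $b<y<1-b$. With (A.7), this yields

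$$mb\{\hat g(y^*)-L(t^*)\}=\sum_i(\xi_i-c)\Big\{K\Big(\frac{y^*-\Gamma(W_i)}b\Big)-K_i(t^*)\Big\}+O_p(1+mb|\delta|).\tag{A.10}$$

The same identity holds for $(y^*,t^*)=(x,x)$. By (A.4) with $q_i=\xi_i-c$, the sum equals

$$\int\{Z(Q(y^*-bs))-Z(t^*-bs)\}\,dK(s).\tag{A.11}$$

By (A.6), $\Gamma(u)-y^*=u-t^*+O_p((b/m)^{1/2})$ uniformly on $J_{t^*}$. Since $(b/m)^{1/2}=o(b)$, inversion gives

$$\rho:=\sup_{|s|\le3/2}|Q(y^*-bs)-(t^*-bs)|=O_p((b/m)^{1/2}).\tag{A.12}$$

Hence $\tilde Z$ contributes at most $C\Omega(J_{t^*},\rho)=o_p((mb)^{1/2})$ to (A.11).

The derivative of $EZ$ is $N(p-c)+O(N^{1/2})$. So $EZ$ contributes at most

$$CN\rho\Big(N^{-1/2}+\sup_{|v|\le\rho}\int|g(t^*-bs+v)-g(x)|\,|dK|(s)\Big).$$

Here $N\rho=O_p((mb)^{1/2})$. If $g$ is continuous at $x$, the supremum is $o_p(1)$. If $K$ is absolutely continuous, then on $\{\rho\le b/2\}$ the supremum is at most $M\omega(t^*)+C\int_{|K'|>M}|K'|$ for every $M$. It is again $o_p(1)$. This proves (3.2).

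By (A.7) and (A.8),

$$L(t^*)-g_b(t^*)=(mb)^{-1}\sum_i\varepsilon_iK_i(t^*)+o_p(r_m).$$

If $\sigma>0$, then (A.9) and Lemma 2 give the conditional normal limit, because $c(1-c)/\pi=\sigma^2$. If $\sigma=0$, then $c\in\{0,1\}$, and the definition of $L$ shows that $\operatorname{Var}\{mbL(t)\}\le Cmb\,\omega(t)$. Lemma 1 then gives $L(t^*)-g_b(t^*)=o_p(r_m)$. $\square$

The last lemma is a stability statement for Cauchy's equation. Its proof combines the majority argument of Blum et al. (1993) with the doubling argument of Hyers (1941).

**Lemma 3** *Let $\psi_m$ be continuous functions and $d_a(v)=\psi_m(v+a)-\psi_m(v)$. If $d_a(v)-d_a(v')\to0$ in measure in $(v,v',a)\in\mathbb R^3$, then $\psi_m(v)-A_m-B_mv\to0$ in measure for some constants $A_m,B_m$.*

**Proof** For $M\ge1$, let $\|f\|_M$ be the integral of $\min(1,|f|)$ over the cube $[-M,M]^d$ of the appropriate dimension. We use the identity

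$$d_a(v)=d_w(v)+d_{a-w}(v+w).\tag{A.13}$$

Subtracting the same identity at $v'$ and integrating over $w\in[0,1]$ shows that $\|d_a(v)-d_a(v')\|_M\to0$ uniformly in $|a|\le M$. Here the norm is taken in $(v,v')$.

Let $\mu_m(a)$ be a median of $d_a$ on $[0,1]$. For each $v$, the inequality $|d_a(v)-d_a(v')|\ge|d_a(v)-\mu_m(a)|$ holds for at least half of the $v'\in[0,1]$. Therefore

$$\sup_{|a|\le M}\|d_a-\mu_m(a)\|_M\to0\quad\text{for every }M.$$

By (A.13), $\mu_m(a+a')-\mu_m(a)-\mu_m(a')\to0$ uniformly on bounded sets.

Put $B_m=\mu_m(1)$ and $e_m(a)=\mu_m(a)-B_ma$. Each $e_m$ is bounded on $[0,1]$, and $e_m(1)=0$. Uniformly in $a\in[0,1]$, $2e_m(a)$ equals $e_m(2a)+o(1)$ if $2a\le1$, and $e_m(2a-1)+o(1)$ otherwise. Hence $2\sup_{[0,1]}|e_m|\le\sup_{[0,1]}|e_m|+o(1)$. So $e_m\to0$ uniformly on $[0,1]$, and then on bounded sets.

Thus $\chi_m(v)=\psi_m(v)-B_mv$ satisfies $\chi_m(v)-\chi_m(v')\to0$ in measure. Take for $A_m$ a median of $\chi_m$ on $[0,1]$, and repeat the median argument. $\square$

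**Proof of Theorem 3.1.** *Sufficiency.* Let $mb^2\to\infty$, so that $D=o_p(b)$. By (A.5) and (A.6) with $t^*=x$,

$$L(T)-g_b(T)=L(x)-g_b(x)+o_p(r_m).$$

Since $g$ is bounded and $K$ has bounded variation, $\psi_m$ is Lipschitz with constant $Cb^{-1/2}=o(m^{1/4})$. Theorem 3.2 and (A.3) therefore give

$$(mb)^{1/2}\{\hat g(x)-L(x)\}=\psi_m(N^{1/2}D)+o_p(1)=\psi_m(\Lambda)+o_p(1).\tag{A.14}$$

By Lemma 1(a), when $mb^2\to\infty$, representation (2.1) is equivalent to $\psi_m\to0$ in measure.

If $\psi_m(v)-A_m-B_mv\to0$ in measure, the Lipschitz bound forces $B_m=O(b^{-1/2})$. Then Lemma 1(a), (A.3) and (A.14) give (3.1), whose leading terms are additive.

*Necessity of $mb^2\to\infty$.* Let $\sigma>0$ and let $\hat g(x)$ be linearizable, as it is under (2.1). Let the block $\mathcal A$ consist of the first $\lfloor m/2\rfloor$ of the $X$'s and the first $\lfloor n/2\rfloor$ of the $Y$'s. Let $\mathcal B$ be the remaining observations, and let $\mathcal A',\mathcal B'$ be independent copies. For a statistic $S$ put

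$$\Delta S=S^{\mathcal{AB}}-S^{\mathcal{A'B}}-S^{\mathcal{AB'}}+S^{\mathcal{A'B'}}.$$

This vanishes for additive statistics, so

$$\Delta\hat g(x)=o_p(r_m).\tag{A.15}$$

Suppose that $mb^2$ is bounded along a subsequence. Let $\mathcal G$ be generated by $\mathcal A',\mathcal B,\mathcal B'$ and the ordered $W$-values of $\mathcal A$. All four versions of $T$ are $\mathcal G$-measurable. By (3.2) and (A.7),

$$mb\,\Delta\hat g(x)=\sum_{i\in\mathcal A}w_i\varepsilon_i+\zeta+o_p((mb)^{1/2}),\qquad w_i=K_i(T^{\mathcal{AB}})-K_i(T^{\mathcal{AB'}}),$$

where $\zeta$ is $\mathcal G$-measurable. The weights are bounded, and $O_p(mb)$ of them are nonzero.

By (A.3), $N^{1/2}(T^{\mathcal{AB}}-T^{\mathcal{AB'}})$ converges in law to $N(0,\tau^2)$. So the event $\mathcal E=\{|T^{\mathcal{AB}}-T^{\mathcal{AB'}}|>2b\}$ has probability bounded away from zero along the subsequence. On $\mathcal E$ the two kernels have disjoint supports, and (A.9) for the block $\mathcal A$ gives

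$$V^2\ge Nb\{c(1-c)R(K)/2+o_p(1)\}.$$

Apply Lemma 2 to the block $\mathcal A$, conditionally on $\mathcal G$. For every $\eta>0$,

$$P\Big(\mathcal E,\ \Big|\sum_{i\in\mathcal A}w_i\varepsilon_i+\zeta\Big|\le\eta(mb)^{1/2}\Big)\le C\eta+o(1).$$

For small $\eta$ this contradicts (A.15). Hence $mb^2\to\infty$, and (i) is proved.

*Necessity of the condition on $\psi_m$ in (ii).* Write $\Lambda=U_1+U_2$, where $U_1,U_2$ are the contributions of $\mathcal A,\mathcal B$. Define $U_1',U_2'$ from the copies. By (A.14) and (A.15),

$$\psi_m(U_1+U_2)-\psi_m(U_1'+U_2)-\psi_m(U_1+U_2')+\psi_m(U_1'+U_2')\to0$$

in probability. Add to each of the four variables an independent uniform variable on $[0,N^{-1/2}]$. By the Lipschitz bound, this changes the expression by $O(r_m)$. By (A.1), the joint density of the four modified variables is bounded away from zero on bounded sets, for large $m$. The expression therefore tends to zero in measure on $\mathbb R^4$.

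The substitution $a=u_1-u_1'$, $v=u_1'+u_2$, $v'=u_1'+u_2'$ turns the expression into $d_a(v)-d_a(v')$. Lemma 3 completes the proof. $\square$

**Proof of Theorem 3.3.** Use (A.10) with $(y^*,t^*)=(x,x)$. Its error term is now $o_p(bm^{1/2})$, so

$$mb\{\hat g(x)-L(x)\}=\sum_i\{p(W_i)-c\}w_i+\sum_i\varepsilon_iw_i+o_p(bm^{1/2}),$$

where $w_i=K((x-\Gamma(W_i))/b)-K_i(x)$.

By (A.4) with $q_i=p-c$, the first sum is $\int\{Z(Q(x-bs))-Z(x-bs)\}\,dK(s)$. By (A.12), uniformly in $|s|\le1$,

$$Q(x-bs)=x-bs+D+o_p(m^{-1/2}).$$

On $J_x$ we have $|q_i|\le Cb$, so by (A.2) the contribution of $\tilde Z$ is $O_p(b(mb)^{1/2})=o_p(bm^{1/2})$. Between $x-bs$ and $Q(x-bs)$, the derivative of $EZ$ is $m\{-g'(x)bs+o_p(b)\}$, uniformly in $s$. Since $\int s\,dK(s)=-1$, the first sum is

$$mb\{g'(x)D+o_p(m^{-1/2})\}.$$

We turn to the second sum. By (A.3), $N^{1/2}D$ converges in law to $N(0,\tau^2)$. With probability tending to one, $w_i=0$ for all $W_i\notin J_x$. For $W_i\in J_x$, (A.3) and (A.6) give

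$$w_i=K(s_i+\theta_i)-K(s_i),\qquad s_i=(x-W_i)/b,\qquad\theta_i=(D/b)(1+o_p(1)),$$

uniformly in $i$. Also $V^2=\{\pi\sigma^2+o_p(1)\}\sum w_i^2$. Sums below are over $W_i\in J_x$.

Let $K$ be Lipschitz, and put

$$e_\eta(s)=\sup_{0<|u|\le\eta}\big|u^{-1}\{K(s+u)-K(s)\}-K'(s)\big|.$$

These functions are uniformly bounded and tend to zero almost everywhere as $\eta\to0$. Moreover,

$$E\sum e_\eta(s_i)^2\le CNb\int_{-2}^2e_\eta^2,\qquad\sum K'(s_i)^2=Nb\{R(K')+o_p(1)\}.$$

Letting $\eta\to0$ gives $\sum w_i^2=(D/b)^2Nb\{R(K')+o_p(1)\}$. In addition, $\max|w_i|=O_p(|D|/b)$.

Now let $K$ be discontinuous. By (A.2) with $I=[0,1]$, the number of observations in a subinterval of $[0,1]$ of length $O_p(m^{-1/2})$ is $N$ times that length plus $o_p(m^{1/2})$, uniformly in its location. Write $K=K^{(1)}+K^{(2)}$, where the step function $K^{(1)}$ carries the finitely many jumps exceeding $\eta$ in absolute value. Let $\kappa_\eta$ be the sum of their squares.

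Each of these jump points lies between $s_i$ and $s_i+\theta_i$ for $N|D|(1+o_p(1))$ indices $i$. Hence the squared increments of $K^{(1)}$ sum to $N|D|(\kappa_\eta+o_p(1))$.

Increments of $K^{(2)}$ over sufficiently short intervals are at most $2\eta$. With probability tending to one, its squared increments therefore sum to at most

$$2\eta\int\#\{i:|s_i-s|\le2|D|/b\}\,|dK^{(2)}|(s)\le C\eta N|D|.$$

Minkowski's inequality and $\eta\to0$ give $\sum w_i^2=N|D|(\kappa+o_p(1))$. Here the $w_i$ are bounded.

In both cases $\max|w_i|/V\to0$ in probability, and $V=mb\,\sigma v_m(1+o_p(1))$. By Lemma 2, the conditional law of $\Xi_m=\sum\varepsilon_iw_i/(mb\,\sigma v_m)$ given $\mathcal W$ converges in probability to $N(0,1)$. Since $D$ is $\mathcal W$-measurable, joint convergence follows. $\square$

**Proof of Corollary 3.** The estimates (A.10)–(A.12), and the bounds following them, hold simultaneously for all bandwidths in $[b/2,3b/2]$. They involve the sample only through $\rho$, $\omega(T)$ and the oscillations on $J_T$. So $\hat g(x)=L(T)+o_p(r_m)$ also holds with bandwidth $\hat b$.

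By (A.6) and $\int dK=0$, the right side of (A.5) at $t=T$ is $O_p((mb)^{1/2})$. Replacing $b$ by $\hat b$ changes it by at most $C\Omega(J_T,|\hat b-b|)=o_p((mb)^{1/2})$. This proves the first claim.

For the second, take $b=\beta m^{-1/5}$. Then $D=o_p(b^2)$, and Taylor's formula gives $g_{\hat b}(T)=g(x)+\frac12b^2\mu_2g''(x)+o_p(b^2)$. Theorem 3.2 yields the limit law. $\square$
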